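# A SHORT PROOF OF THE APPROXIMATE MAXIMUM PRINCIPLE FOR DISCRETE APPROXIMATIONS WITH SMOOTH-PLUS-CONVEX OBJECTIVES AND ENDPOINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the Approximate Maximum Principle of Mordukhovich and Shvartsman for Euler approximations of nonconvex optimal control problems. The setting is theirs. The dynamics are smooth in the state on a compact tube, the optimal controls form a proper sequence, the cost and the inequality constraints are sums of strictly differentiable and finite convex functions, and the equality constraints are strictly differentiable and relaxed. The principle holds along every subsequence on which the optimal endpoints converge, with all multipliers included in the normalization. The proof uses a perceptron-type iteration that produces either the multipliers or a bounded number of needle variations improving the optimal control. It also covers equality tolerances that tend to zero more slowly than the stepsize, a case left open by those authors.

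**Mathematics Subject Classification.** 49K15, 49M25, 49J52, 93C55.

**Keywords and phrases.** Discrete approximations, constrained optimal control, approximate maximum principle, needle variations.

## 1. Introduction

The *Pontryagin Maximum Principle* [10] is the basic necessary optimality condition for the problem

$$
(P)\quad\begin{cases}
\text{minimize } \varphi_0(x(t_1))\ \text{ subject to}\\
\dot x(t)=f(x(t),u(t),t),\quad u(t)\in U(t)\ \text{ a.e. } t\in[t_0,t_1],\quad x(t_0)=x_0\in\mathbb R^n,\\
\varphi_i(x(t_1))\le 0,\quad i=1,\dots,l,\\
\varphi_i(x(t_1))=0,\quad i=l+1,\dots,l+q.
\end{cases}
$$

It says that an optimal control maximizes the *Hamilton–Pontryagin function* $H(x,p,u,t):=\langle p,f(x,u,t)\rangle$ along the optimal trajectory and a suitable adjoint arc. The velocity sets $f(x,U(t),t)$ need not be convex.

We are concerned with what remains of this condition after discretization. Put $h_N:=(t_1-t_0)/N$ and $T_N:=\{t_0,t_0+h_N,\dots,t_1-h_N\}$, and consider the sequence of Euler problems

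$$
(P_N)\quad\begin{cases}
\text{minimize } \varphi_0(x_N(t_1))\ \text{ subject to}\\
x_N(t+h_N)=x_N(t)+h_Nf(x_N(t),u_N(t),t),\quad u_N(t)\in U(t),\quad t\in T_N,\\
x_N(t_0)=x_0,\\
\varphi_i(x_N(t_1))\le\gamma_{iN},\quad i=1,\dots,l,\\
|\varphi_i(x_N(t_1))|\le\delta_{iN},\quad i=l+1,\dots,l+q,
\end{cases}
$$

with tolerances satisfying

$$
\gamma_{iN}\to0,\qquad \delta_{iN}>0,\qquad h_N/\delta_{iN}\to0\quad\text{as } N\to\infty. \tag{1.1}
$$

Without convexity, optimal pairs $(\bar u_N,\bar x_N)$ of $(P_N)$ may violate the exact maximum condition. The *Approximate Maximum Principle* (AMP) asserts instead that, for each $\varepsilon>0$ and large $N$,

$$
H(\bar x_N(t),p_N(t+h_N),\bar u_N(t),t)\ \ge\ \max_{v\in U(t)}H(\bar x_N(t),p_N(t+h_N),v,t)-\varepsilon,\quad t\in T_N, \tag{1.2}
$$

where $p_N$ satisfies a transversality condition and the *adjoint system*

$$
p_N(t)=p_N(t+h_N)+h_N\frac{\partial H}{\partial x}\big(\bar x_N(t),p_N(t+h_N),\bar u_N(t),t\big),\quad t\in T_N. \tag{1.3}
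$$

Gabasov and Kirillova [2] proved such a statement for smooth free-endpoint problems. Mordukhovich [5] treated smooth endpoint constraints by means of multineedle variations; see also [6], Section 6.4. Mordukhovich and Shvartsman showed in [7] that the direct subdifferential analog fails for convex nonsmooth costs. In [8], Theorem 3.1, they obtained a valid nonsmooth AMP for $\gamma_{iN}=0$ and $\delta_{iN}=\delta>0$ by taking subgradients at a *limiting point* of the optimal endpoints.

The only proof of the latter theorem known to us is the original one. It consists of six lemmas, one of them imported from [6]. It forms the convex hull of the endpoint increments, returns to actual variations through Carathéodory's theorem and integer rounding, and separates an $o(h_N)$-shift of the hull from an epigraphical set. The separating vector is then replaced by a nearby normal to that set.

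Our goal is a proof that needs none of these steps. We test a candidate for $-p_N(t_1)$. If it violates (1.2), we record a needle variation responsible for the violation and use it to correct the candidate. A single inequality shows that after $r$ failures, with $r$ independent of $N$, the recorded needles together decrease the cost and all active constraints. This contradicts optimality. The argument works unchanged under (1.1), and so it also answers the question on consistent perturbations of equality constraints raised in [8], Remark 3.2.

The correction scheme comes from learning theory. It is Novikoff's perceptron argument [9] in the projected form analyzed by Zinkevich [12]. Schemes of this kind were used for minimax theorems by Freund and Schapire [1] and by Hazan [3], and for the approximate Carathéodory theorem by Mirrokni *et al.* [4]. Two further ideas come from Mordukhovich's treatment of the smooth case [5, 6]: moving coincident needles to neighboring mesh points, and keeping only one side of each relaxed equality. Our contribution is the reduction of the nonsmooth AMP to these ingredients. No result from these works or from [7, 8] is assumed in the proof.

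Section 2 lists the textbook facts that we use. Section 3 states the theorem and compares it with the formulation in [8]. Section 4 contains the proof, and Section 5 shows that equality tolerances proportional to $h_N$ are not sufficient.

## 2. Preliminaries

Vector norms are Euclidean, and matrix norms are the induced ones. A function $\psi$ is *strictly differentiable* at $\bar x$ if

$$
\psi(b)-\psi(a)=\langle\nabla\psi(\bar x),b-a\rangle+o(\|b-a\|)\quad\text{as } a,b\to\bar x. \tag{2.1}
$$

The *subdifferential* of a convex function $\vartheta$ at $x$ is

$$
\partial\vartheta(x):=\{\xi\in\mathbb R^n\mid \langle\xi,z-x\rangle\le\vartheta(z)-\vartheta(x)\ \text{ for all } z\in\mathbb R^n\}. \tag{2.2}
$$

We need two facts of convex analysis.

**Local boundedness of subgradients.** If a convex function $\vartheta$ is finite around $\bar x$, then on some neighborhood of $\bar x$ it is continuous and the sets $\partial\vartheta(x)$ are nonempty, convex, compact and uniformly bounded ([11], Theorems 10.1, 23.4 and 24.7).

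**Projection inequality.** If $G\subset\mathbb R^n$ is nonempty, closed and convex, and $\Pi_G(z)$ is the point of $G$ nearest to $z$, then

$$
\|\Pi_G(z)-g\|\le\|z-g\|\quad\text{for all } g\in G. \tag{2.3}
$$

This follows by expanding $\|z-g\|^2$ and using the first-order condition $\langle z-\Pi_G(z),g-\Pi_G(z)\rangle\le0$.

## 3. The main result and its discussion

As in [8], the sets $U(t)$ are nonempty compact subsets of a metric space $(\mathcal U,d)$ and depend continuously on $t\in[t_0,t_1]$ in the Hausdorff distance. Hence $U$ is uniformly continuous and has compact graph.

A *tube* around the optimal trajectories is a compact set $K\subset\mathbb R^n\times[t_0,t_1]$ that, for some $\rho>0$ and all large $N$, contains every $(x,t)$ with $t\in T_N$ and $\|x-\bar x_N(t)\|\le\rho$. We associate with it the compact set

$$
Q:=\{(x,u,t)\mid (x,t)\in K,\ u\in U(t)\}.
$$

Following [5, 6, 8], the sequence $\{\bar u_N\}$ is *proper* if, for every convergent sequence $\tau_N\in T_N$ and every fixed $s\in\mathbb N$, at least one of the two distances $d(\bar u_N(\tau_N),\bar u_N(\tau_N\pm sh_N))$ is defined for large $N$ and tends to zero. We use only the following consequence, in which the side may vary with $N$ and $s$: for every fixed $s$,

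$$
\omega_N(s):=\max_{t\in T_N}\ \min\big\{d(\bar u_N(t),\bar u_N(t'))\ \big|\ t'\in T_N,\ |t'-t|=sh_N\big\}\to0. \tag{3.1}
$$

Indeed, if (3.1) failed, a convergent subsequence of maximizing points $t$ would violate both alternatives in the definition.

**Theorem 3.1** (approximate maximum principle). *Let $(\bar u_N,\bar x_N)$ be optimal for the problems $(P_N)$ with tolerances satisfying (1.1), for instance $\gamma_{iN}=0$ and $\delta_{iN}=\delta>0$. Let $\bar x$ be a limiting point of $\{\bar x_N(t_1)\}$, and let $S\subset\mathbb N$ be any infinite set along which $\bar x_N(t_1)\to\bar x$. Suppose that:*

(a) *$f$ and $\partial f/\partial x$ are continuous on the set $Q$ associated with some tube.*

(b) *For $i=0,\dots,l$ we have $\varphi_i=\psi_i+\vartheta_i$, with $\psi_i$ strictly differentiable at $\bar x$ and $\vartheta_i$ convex and finite around $\bar x$.*

(c) *For $i=l+1,\dots,l+q$ the function $\varphi_i$ is strictly differentiable at $\bar x$.*

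(d) *$\{\bar u_N\}$ is proper, or just satisfies (3.1).*

*Then for each $\varepsilon>0$ and all sufficiently large $N\in S$ there are multipliers $\lambda_{0N},\dots,\lambda_{l+q,N}$ and a solution $p_N$ of (1.3) that satisfy the approximate maximum condition (1.2) together with:*

- *the sign and nontriviality conditions*

$$
\lambda_{iN}\ge0\quad(i=0,\dots,l),\qquad\sum_{i=0}^{l+q}\lambda_{iN}^2=1; \tag{3.2}
$$

- *the complementary slackness conditions*

$$
\lambda_{iN}\varphi_i(\bar x)=0\quad(i=1,\dots,l); \tag{3.3}
$$

- *the transversality condition*

$$
-p_N(t_1)\in\sum_{i=0}^{l}\lambda_{iN}\big(\nabla\psi_i(\bar x)+\partial\vartheta_i(\bar x)\big)+\sum_{i=l+1}^{l+q}\lambda_{iN}\nabla\varphi_i(\bar x). \tag{3.4}
$$

Assumptions (a) and (b) spell out conventions implicit in [8]. The word "tube" is not defined there, and we give it the usual bounded meaning, on which the uniform $O(h_N)$ estimates of that paper also rest. The convex functions in [8], Lemmas 4.1 and 4.2, are finite everywhere.

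**Remark 3.2** (comparison with the printed statement). The conclusion differs from the wording of [8], Theorem 3.1, in two places. In both, our version is the one addressed by the proof in [8], and the literal wording is false. To see this, take $f=u$, $U(t)=\{-1,0,1\}$, $x_0=0$ and $[t_0,t_1]=[0,1]$.

(i) The normalizing sum in [8], (3.1), stops at $l$, whereas formulas (1.5) and (5.2) of that paper include the equality multipliers. They must be included. Let $l=0$, $q=1$, $\varphi_0(x)=x$, $\varphi_1(x)=\delta(1-x^3)$ and $\delta_{1N}=\delta$. Feasible endpoints are nonnegative, so $\bar u_N\equiv0$ is optimal. Since $\varphi_1'(0)=0$, the choice $\lambda_{0N}=1$ forces $p_N\equiv-1$, and (1.2) fails for $\varepsilon<1$.

(ii) The passage to a subsequence $S$ is made in the proof of [8], Lemma 4.4, but is not displayed in the theorem. It cannot be omitted. Let $l=q=0$ and $\varphi_0(x)=-x^2$. The controls $\bar u_N\equiv(-1)^N$ are optimal and proper. The limiting point $\bar x=1$ gives $p_N\equiv2$, and (1.2) fails for odd $N$ and $\varepsilon<4$. When the whole sequence of endpoints converges, one can take $S=\mathbb N$.

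## 4. Proof of the theorem

The proof rests on three independent lemmas. The first bounds increments near $\bar x$ by subgradients at $\bar x$ itself.

**Lemma 4.1** (upper estimate of increments). *Let $\varphi=\psi+\vartheta$ be as in* (b), *and let $a_N,b_N\to\bar x$. Then there are $g_N\in\nabla\psi(\bar x)+\partial\vartheta(\bar x)$ such that*

$$
\varphi(b_N)-\varphi(a_N)\le\langle g_N,b_N-a_N\rangle+o(\|b_N-a_N\|).
$$

*Proof.* For large $N$ pick $\xi_N\in\partial\vartheta(b_N)$, so that

$$
\vartheta(b_N)-\vartheta(a_N)\le\langle\xi_N,b_N-a_N\rangle .
$$

The sequence $\{\xi_N\}$ is bounded, and passing to the limit in (2.2) shows that all its limiting points lie in $\partial\vartheta(\bar x)$. Hence there are $\xi_N'\in\partial\vartheta(\bar x)$ with $\xi_N-\xi_N'\to0$. Add (2.1) and take $g_N:=\nabla\psi(\bar x)+\xi'_N$. □

The second lemma is the perceptron argument described in Section 1. What matters is that the number $r$ does not depend on the sets involved.

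**Lemma 4.2** (finite alternative). *For any $M,\alpha>0$ there is $r\in\mathbb N$ with the following property. If $G$ and $W$ are nonempty subsets of the ball $\{z\in\mathbb R^n\mid\|z\|\le M\}$ and $G$ is closed and convex, then at least one of these statements holds:*

(A) *There is $g\in G$ such that $\langle g,w\rangle\ge-\alpha$ for all $w\in W$.*

(B) *There are $w^1,\dots,w^r\in W$, not necessarily distinct, such that $\langle g,w^1+\dots+w^r\rangle\le-1$ for all $g\in G$.*

*Proof.* Put $\eta:=\alpha/M^2$ and choose $r$ with $r\eta\alpha\ge4M^2+2\eta$. Suppose that (A) fails. Starting from any $g^1\in G$, choose successively

$$
w^k\in W\ \text{ with }\ \langle g^k,w^k\rangle<-\alpha,\qquad g^{k+1}:=\Pi_G(g^k+\eta w^k).
$$

By (2.3) and the bound $\eta^2\|w^k\|^2\le\eta\alpha$, every $g\in G$ satisfies

$$
\|g^{k+1}-g\|^2\le\|g^k-g+\eta w^k\|^2\le\|g^k-g\|^2-\eta\alpha-2\eta\langle g,w^k\rangle .
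$$

Summing over $k=1,\dots,r$ gives $2\eta\langle g,w^1+\dots+w^r\rangle\le4M^2-r\eta\alpha\le-2\eta$, which is (B). □

We turn to the control system. Let $A_N(t):=\frac{\partial f}{\partial x}(\bar x_N(t),\bar u_N(t),t)$, and define the transition matrices by

$$
\Phi_N(t_1):=I,\qquad\Phi_N(t):=\Phi_N(t+h_N)\big(I+h_NA_N(t)\big),\quad t\in T_N .
$$

Denote by $W_N$ the set of all *needle vectors*

$$
w_N(t,v):=\Phi_N(t+h_N)\big[f(\bar x_N(t),v,t)-f(\bar x_N(t),\bar u_N(t),t)\big],\qquad t\in T_N,\ v\in U(t).
$$

The solution of (1.3) with $-p_N(t_1)=g$ is $p_N(t)=-\Phi_N(t)^{\top}g$, and for this solution

$$
H(\bar x_N(t),p_N(t+h_N),\bar u_N(t),t)-H(\bar x_N(t),p_N(t+h_N),v,t)=\langle g,w_N(t,v)\rangle. \tag{4.1}
$$

By (a), both $f$ and $\partial f/\partial x$ are uniformly continuous on $Q$ and bounded there by some $C>0$. With $L:=e^{C(t_1-t_0)}$, we thus have for large $N$

$$
\begin{gathered}
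\|\Phi_N(t)\|\le L,\qquad\|w_N(t,v)\|\le2CL,\\
\|\Phi_N(t+h_N)-\Phi_N(t)\|\le CLh_N,\qquad\|\bar x_N(t+h_N)-\bar x_N(t)\|\le Ch_N .
\end{gathered} \tag{4.2}
$$

The third lemma realizes a sum of needle vectors by a single control. It is a variant of [6], Lemma 6.62, which is quoted without proof in [8].

**Lemma 4.3** (realization of needle sums). *Assume* (a) *and* (d). *Fix $r\in\mathbb N$, and let $w_N^1,\dots,w_N^r\in W_N$ be given for infinitely many $N$. Then, along these $N$, there are controls $u_N(t)\in U(t)$ whose trajectories from $x_0$ satisfy*

$$
x_N(t_1)-\bar x_N(t_1)=h_N\big(w_N^1+\dots+w_N^r\big)+o(h_N). \tag{4.3}
$$

*Proof.* Write $h=h_N$ and $w_N^k=w_N(\tau_k,v_k)$, suppressing the dependence of $\tau_k$ and $v_k$ on $N$. We first move the needles to distinct mesh points. By (3.1), for large $N$ and each $s=1,\dots,r$ there is a mesh point at distance $sh$ from $\tau_k$ at which $\bar u_N$ is within $\omega_N(s)$ of $\bar u_N(\tau_k)$. Each of the $r$ needles thus has $r$ candidate positions, so we can choose pairwise distinct positions $\tau_1',\dots,\tau_r'$ one after another.

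Let $v_k'$ be a point of $U(\tau_k')$ nearest to $v_k$. Then $|\tau_k'-\tau_k|\le rh$, $d(\bar u_N(\tau'_k),\bar u_N(\tau_k))\to0$, and $d(v_k',v_k)\to0$ by the uniform continuity of $U$. Hence (4.2) and the uniform continuity of $f$ yield

$$
w_N(\tau_k',v_k')-w_N^k\to0,\quad k=1,\dots,r. \tag{4.4}
$$

Put $u_N(\tau_k'):=v_k'$, and $u_N:=\bar u_N$ at all other mesh points. The increment $y:=x_N-\bar x_N$ satisfies $y(t_0)=0$ and

$$
y(t+h)=y(t)+h\big[f(x_N,u_N,t)-f(\bar x_N,u_N,t)\big]+h\big[f(\bar x_N,u_N,t)-f(\bar x_N,\bar u_N,t)\big], \tag{4.5}
$$

where states and controls are evaluated at $t$. As long as $\|y(t)\|\le\rho$, the first bracket has norm at most $C\|y(t)\|$. The second has norm at most $2C$ and vanishes except at the $r$ points $\tau_k'$. Since $(1+Ch)^N\le L$, induction gives $\|y(t)\|\le2rCLh$ for all $t$, once $N$ is so large that $2rCLh\le\rho$.

Write the first bracket as $A_N(t)y(t)+e(t)$. At the points $\tau_k'$ we have $\|e(t)\|\le2C\|y(t)\|=O(h)$. Elsewhere $u_N=\bar u_N$, so the uniform continuity of $\partial f/\partial x$ gives $e(t)=o(h)$ uniformly in $t$. Therefore

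$$
\sum_{t\in T_N}\|e(t)\|\le r\,O(h)+N\,o(h)\to0. \tag{4.6}
$$

Multiplying (4.5) by $\Phi_N(t+h)$, we obtain

$$
\Phi_N(t+h)y(t+h)-\Phi_N(t)y(t)=h\,w_N(t,u_N(t))+h\,\Phi_N(t+h)e(t).
$$

Summing over $t\in T_N$ and using (4.6) gives $y(t_1)=h\sum_k w_N(\tau_k',v_k')+o(h)$. By (4.4), this is (4.3). □

**Completing the proof of Theorem 3.1.** Suppose that the conclusion fails for some $\varepsilon>0$ and infinitely many $N\in S$, and consider only these $N$. For $i>l$, replacing $\varphi_i$ by $-\varphi_i$ affects neither $(P_N)$ nor the validity of the conclusion, because $\lambda_{iN}$ may have either sign. After passing to a subsequence, we may therefore assume that

$$
\varphi_i(\bar x_N(t_1))\ge0,\quad i=l+1,\dots,l+q. \tag{4.7}
$$

Put $G_i:=\nabla\psi_i(\bar x)+\partial\vartheta_i(\bar x)$ for $i\le l$ and $G_i:=\{\nabla\varphi_i(\bar x)\}$ for $i>l$. Let

$$
J:=\{0\}\cup\{1\le i\le l\mid\varphi_i(\bar x)=0\}\cup\{l+1,\dots,l+q\},
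$$

$$
G:=\Big\{\sum_{i\in J}\mu_ig_i\ \Big|\ g_i\in G_i,\ \mu_i\ge0,\ \sum_{i\in J}\mu_i=1\Big\}.
$$

The set $G$ is nonempty, compact and convex, since each $G_i$ is. By (4.2), a ball of some radius $M$ about the origin contains $G$ and all $W_N$ with large $N$. Apply Lemma 4.2 to $G$ and $W_N$ with $\alpha:=\varepsilon/(l+q+1)$. The resulting number $r$ is independent of $N$.

Suppose that (A) holds for some $N$, with $g=\sum_{i\in J}\mu_ig_i$. Set $\mu_i:=0$ for $i\notin J$, and define

$$
\lambda_{iN}:=\mu_i/\|\mu\|,\qquad p_N(t):=-\Phi_N(t)^{\top}g/\|\mu\| .
$$

Conditions (1.3) and (3.2)–(3.4) hold by construction. Since $\|\mu\|\ge1/(l+q+1)$, condition (1.2) follows from (A) and (4.1). This contradicts the choice of $N$.

Thus (B) holds for all large $N$ under consideration. Lemma 4.3 turns the vectors supplied by (B) into controls $u_N$ satisfying (4.3). In particular, $x_N(t_1)-\bar x_N(t_1)=O(h_N)$ and $x_N(t_1)\to\bar x$. Apply Lemma 4.1 to each $\varphi_i$, $i\in J$, with $a_N=\bar x_N(t_1)$ and $b_N=x_N(t_1)$, taking $\vartheta=0$ when $i>l$. Since $G_i\subset G$, it follows from (4.3) and (B) that for large $N$

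$$
\varphi_i(x_N(t_1))-\varphi_i(\bar x_N(t_1))\le-h_N+o(h_N)<0,\quad i\in J. \tag{4.8}
$$

We check that $u_N$ is feasible for large $N$.

- The upper bounds on $\varphi_i$ with $i\in J\setminus\{0\}$ are preserved by (4.8).
- If $i\notin J$, then $\varphi_i(\bar x)<0$, because feasibility of $\bar x_N$ and (1.1) give $\varphi_i(\bar x)\le0$. Hence $\varphi_i(x_N(t_1))-\gamma_{iN}\to\varphi_i(\bar x)<0$.
- If $i>l$, then (2.1), (4.7) and (1.1) give the lower bound $\varphi_i(x_N(t_1))\ge-O(h_N)\ge-\delta_{iN}$.

So $u_N$ is feasible, and by (4.8) with $i=0$ its cost is smaller than that of $\bar u_N$. This contradicts optimality and proves the theorem. □

## 5. Problems with tighter equality constraints

The condition $h_N/\delta_{iN}\to0$ was used only for the last lower bound. It is known that the AMP can fail when the equality tolerances are zero or vanish too quickly; see [8], Section 5. The following example shows that failure is possible with $\delta_{1N}=ch_N$, however large the constant $c$ is.

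**Example 5.1** (failure of the AMP for tolerances proportional to the stepsize). Fix $c>0$ and $a>2c+1$. On $[0,1]$ consider the system

$$
\dot x=u^2,\qquad\dot y=au+c(1-2t)-2xu^2,\qquad x(0)=y(0)=0,\qquad u\in\{-1,0,1\},
$$

with $l=0$, $q=1$, $\varphi_0(x,y)=-x$, $\varphi_1(x,y)=y+x^2$ and $\delta_{1N}=ch_N$.

One Euler step changes $\varphi_1$ by $h_N\big(au+c(1-2t)\big)+h_N^2u^2$. Since $\sum_{t\in T_N}(1-2t)=1$, we get

$$
\varphi_1(x_N(1),y_N(1))=h_N\,(aj+c+k/N),
$$

where $j:=\sum_t u_N(t)$ is an integer and $k:=\sum_tu_N(t)^2\in\{0,\dots,N\}$. Feasibility therefore means that $-2c\le aj+k/N\le0$. This forces $j=0$ and then $k=0$.

Hence $\bar u_N\equiv0$ is the only feasible control, and the optimal endpoints $(0,ch_N)$ converge to the origin. Assumptions (a)–(d) all hold. Along these processes $A_N\equiv0$, so (1.3) and (3.4) give $p_N\equiv(\lambda_{0N},-\lambda_{1N})$. For any multipliers satisfying (3.2), the maximum of $H$ exceeds its value at $u=0$ by

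$$
\max_{u\in\{-1,0,1\}}\big(\lambda_{0N}u^2-a\lambda_{1N}u\big)=\lambda_{0N}+a|\lambda_{1N}|\ge1 .
$$

Thus (1.2) fails for every $N$ whenever $\varepsilon<1$.
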